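# The $L_p$-SVM Learns below the Sample Threshold of All Symmetric Convex SVMs When the Irrelevant Features Are Gaussian

Claude

*Autonomous unpublished manuscript*

We ask whether the nonconvex $L_p$ penalty, $0<p<1$, lets a support vector machine (SVM) learn from fewer samples than convex penalties do. There are $n$ samples and $m\gg n$ features. Of these, $k\ll n$ are relevant and the rest are independent Gaussian noise. We first prove a sample size lower bound for every convex loss combined with every convex penalty that is invariant under permutations and sign changes. For a Gaussian halfspace with $k$ weights of equal magnitude, all these methods classify at chance below $\pi k\log(m/k)$ samples, and the constant $\pi$ is exact. We then prove that, for every $p<1$, the global minimizer of a suitably scaled $L_p$-SVM beats chance strictly below this threshold. As $p\to0$, it reaches any fixed accuracy at sample sizes approaching the counting bound $k\log_2(m/k)$. With correlated relevant features the gap can be polynomial: on a problem with margin $\gamma$, the convex methods need order $\gamma^{-2}\log(m/n)$ samples, whereas the $L_{1/2}$-SVM succeeds once $n\gg\gamma^{-2/3}\log(m/n)$.

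## 1. Introduction

A common way to select features in classification is to add a sparsity penalty to the SVM. The penalties in use are of two kinds. Convex penalties, such as the $L_1$ norm [2] and convex relaxations of the cardinality constraint [3], give tractable problems. Nonconvex penalties, such as $\|w\|_p^p$ with $0<p<1$, are closer to the number of features but much harder to minimize. Yao et al. [1] designed an interior point method for $p=1/2$. On artificial data padded with Gaussian noise features, their model identified the important features from small samples more often than the $L_1$-SVM. This raises a basic question. Does nonconvexity really save samples, or could a better convex penalty, perhaps with a better convex loss, do equally well?

Existing guarantees for penalized SVMs treat particular penalties [4–6], as do most lower bounds. For regression, Wainwright [7] found the support recovery threshold of the LASSO, Zhang et al. [8] treated separable penalties on specially constructed designs, and Kelner et al. [9] treated the preconditioned LASSO. The closest work is that of Celentano and Montanari [10]. They bounded the estimation error of all symmetric convex penalties for the squared loss, with independent Gaussian features and $n$ proportional to $m$. These results do not cover classification with general convex losses and $m\gg n$.

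We answer the question when the irrelevant features are independent Gaussian variables. The answer has two parts. First, no convex loss with a symmetric convex penalty can make use of the relevant features until their individual class means reach the level $\sqrt{2\log(m/n)/n}$. The relevant features may depend on each other in any way. Second, the global minimizer of the $L_p$-SVM is not subject to this limit. For every $p<1$ it saves a constant factor in the standard model with independent features, and a polynomial factor in a model with correlated ones.

Section 2 defines the models. Section 3 proves the convex threshold. Section 4 states the results for the $L_p$-SVM, whose proofs are in the appendices. Section 5 concludes.

## 2. Convex SVMs and the $L_p$-SVM

**2.1. Data Models.** We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)\in\mathbb R^m\times\{-1,1\}$. The set $S$ of relevant features has $k$ elements. The other features are independent $N(0,1)$ variables, independent of $(x_S,y)$. Throughout, $n\to\infty$ and

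$$\Lambda=\log\frac mn\to\infty,\qquad K=\frac{n}{2\Lambda}\to\infty,\qquad k=o(n).\tag{1}$$

We write "w.h.p." for "with probability tending to one." The symbols $\xi,\xi'$ denote independent $N(0,1)$ variables.

Let $Z$ be the matrix with rows $y_ix_i^T$. Its relevant columns form $Z_S$. The other columns form a standard Gaussian matrix $G$, independent of the labels and of $Z_S$. The classifier $(w,b)$ predicts $+1$ exactly when $w^Tx+b>0$, and $\operatorname{err}(w,b)$ is its probability of error on a new sample.

We use two examples.

*Model A (independent features).* Here $x\sim N(0,I_m)$ and $y=\operatorname{sign}(\beta^Tx)$, where $\beta_j=\pm k^{-1/2}$ on $S$ and $\beta_j=0$ elsewhere. We assume $n/(k\Lambda)\to\alpha\in(0,\infty)$. Thus $n\sim\alpha k\log(m/k)$ and $k/K\to2/\alpha$.

*Model B (a correlated pair).* Here $y$ is a uniform sign, $S=\{1,2\}$, and

$$x_1=\gamma y+\xi,\qquad x_2=\gamma y-\xi,$$

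where $\xi$ is independent of $y$ and $\gamma\in(0,1]$ may depend on $n$. Each feature is weak alone, but their sum determines the label. Examples of this kind are classical [11].

**2.2. Symmetric Convex SVM.** A *symmetric convex SVM* is a problem

$$\min_w\ R(Zw)+J(w),\tag{2}$$

where $R$ and $J$ are closed proper convex functions and $J$ is invariant under permutations and sign changes of the coordinates. They may depend on the labels and on the model parameters, but not on the observed features. If there are several minimizers, $\hat w$ is the one of least Euclidean norm. If there is none, we set $\hat w=0$.

A bias is included by taking, for example, $R(r)=\min_b C\sum_i(1-r_i-y_ib)_+$. Constraints are included as indicator functions. Thus (2) covers soft and hard margin SVMs with the $L_q$ penalties for $q\ge1$, the elastic net and the sorted $L_1$ norms, as well as logistic and least squares classifiers with these penalties.

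**2.3. $L_p$-SVM Model.** For $0<p<1$, the $L_p$-SVM minimizes $\|w\|_p^p+C\sum_i(1-y_i(w^Tx_i+b))_+$. We write $C=cK^{1-p/2}/n$ and divide by $K^{1-p/2}$. The objective becomes

$$F(w,b)=P(w)+\frac1n\sum_{i=1}^n\ell\big((Zw)_i+y_ib\big),\tag{3}$$

where $P(w)=K^{p/2-1}\|w\|_p^p$ and $\ell(t)=c(1-t)_+$.

## 3. A Sample Size Threshold for Convex SVMs

**3.1. An Exchange Inequality.** The primal-dual witness method [7] solves a problem on the relevant features and then examines the others. We instead solve it on the irrelevant features. The resulting dual vector does not depend on the relevant features, given the labels, and the symmetry of $J$ turns it into a bound on their weights.

**Lemma 1.** *Let $R$ and $J$ be finite and differentiable, with $J$ strongly convex. Let $u$ minimize (2) subject to $u_S=0$, and put $\lambda=-\nabla R(Zu)$. Suppose that $k\le n$, that $\tau>0$, and that at least $2n$ columns of $G$ satisfy $|G_j^T\lambda|\ge\tau\|\lambda\|_2$. Then*

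$$\tau\|\lambda\|_2\Big(\|\hat w_S\|_1-\frac{k}{\sqrt n}\|\hat w\|_2\Big)\le\lambda^TZ_S\hat w_S.\tag{4}$$

*If $\lambda=0$, then $\hat w_S=0$.*

*Proof.* Let $g=\nabla J(u)$. Optimality of $u$ gives $g_{S^c}=G^T\lambda$. Since $J$ is even in each coordinate, $g_S=0$. If $\lambda=0$, then $u$ is stationary for the full problem, so $\hat w=u$.

Let $\tilde w$ be any signed permutation of $\hat w$. Since $J(\hat w)=J(\tilde w)$, convexity gives

$$\begin{aligned}0&\ge R(Z\hat w)-R(Zu)+J(\tilde w)-J(u)\\&\ge-\lambda^TZ(\hat w-u)+g^T(\tilde w-u)\\&=-\lambda^TZ_S\hat w_S+g^T(\tilde w-\hat w).\end{aligned}\tag{5}$$

Put $t=\|\hat w\|_2/\sqrt n$. At most $n$ entries of $\hat w$ exceed $t$ in absolute value. Hence we can assign to the indices $j\in S$ distinct indices $j'\notin S$ with $|g_{j'}|\ge\tau\|\lambda\|_2$ and $|\hat w_{j'}|\le t$.

Whenever $|\hat w_j|>t$, exchange entries $j$ and $j'$, and give the new entry $j'$ the sign of $g_{j'}$. This increases the inner product with $g$ by at least $\tau\|\lambda\|_2(|\hat w_j|-t)$. Summing over $j$ and using (5) proves (4). □

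**3.2. The Threshold.** Define the largest class mean of a relevant feature by

$$\rho=\max_{j\in S,\ s=\pm1}\big|E[x_j\mid y=s]\big|.$$

**Theorem 2.** *In the setting of Section 2.1, suppose that $\operatorname{Var}(x_j\mid y)\le1$ for $j\in S$ and that*

$$\limsup\frac{n\rho^2}{2\log(m/n)}<1.\tag{6}$$

*There is a sequence $\delta_n\to0$, independent of $R$ and $J$, such that each symmetric convex SVM satisfies, with probability at least $1-\delta_n$,*

$$\|\hat w_S\|_1\le\delta_n\sqrt k\,\|\hat w\|_2.\tag{7}$$

*Proof.* Choose $\epsilon>0$ so small that $\tau=\sqrt{2(1-\epsilon)\Lambda}$ satisfies $\rho\sqrt n\le(1-\epsilon)\tau$ for large $n$. By Lemma A.1, w.h.p. the condition on $G$ in Lemma 1 holds for all $\lambda$.

Suppose first that $R$ and $J$ are as in Lemma 1. We may assume $\lambda\ne0$. Write $Z_S=M+W$, where $M$ is the conditional mean given the labels. Each column of $M$ has norm at most $\rho\sqrt n$. Given the labels and $G$, the vector $\lambda$ is fixed, and the rows of $W$ are independent and centered. So the conditional mean of $\|W^T\lambda\|_2^2$ is at most $k\|\lambda\|_2^2$. By Markov's inequality, with probability at least $1-1/\tau$,

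$$\lambda^TZ_S\hat w_S\le\|\lambda\|_2\big(\rho\sqrt n\,\|\hat w_S\|_1+\sqrt{k\tau}\,\|\hat w\|_2\big).$$

Together with (4), this gives

$$\epsilon\|\hat w_S\|_1\le\big(\sqrt{k/n}+\tau^{-1/2}\big)\sqrt k\,\|\hat w\|_2,$$

which proves (7) in this case.

In general, replace $R$ and $J$ by their Moreau envelopes with parameter $t$, and add $s\|w\|_2^2$ to the penalty. The case already proved applies. Suppose that (2) has a minimizer. As $t\downarrow0$ the envelopes increase to $R$ and $J$, so the minimizers converge to that of $R(Zw)+J(w)+s\|w\|_2^2$. As $s\downarrow0$, this point converges to $\hat w$. The vectors violating (7) form an open set, so Fatou's lemma transfers the probability bound to $\hat w$. □

The bound also holds simultaneously for any fixed number of candidate problems. It therefore survives the choice of $C$ by cross-validation over a grid of fixed size.

**Corollary 3.** *Consider Model A with $\alpha<\pi$, or Model B with $\limsup K\gamma^2<1$. For every symmetric convex SVM, $\sup_b|\operatorname{err}(\hat w,b)-1/2|\to0$ in probability. In Model A with $\alpha>\pi$, some symmetric convex SVM has $\operatorname{err}(\hat w,0)\to0$ in probability.*

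*Proof.* We have $\rho^2=2/(\pi k)$ in Model A and $\rho=\gamma$ in Model B, so (6) holds. If $\hat w=0$, the error is $1/2$. Otherwise, (7) gives $\beta^T\hat w=o(\|\hat w\|_2)$ in Model A and $\|\hat w_S\|_1=o(\|\hat w\|_2)$ in Model B. In both models, the law of $\hat w^Tx/\|\hat w\|_2$ in either class tends to $N(0,1)$. This proves the first statement.

For $\alpha>\pi$, take $R(r)=-\sum_ir_i$, and let $J$ be the indicator of $\{\|w\|_\infty\le1,\ \|w\|_1\le k\}$. The solution consists of the signs of the $k$ column sums of $Z$ that are largest in absolute value. Fix $\epsilon>0$ with $1+\epsilon<\alpha/\pi$. The expected number of irrelevant sums exceeding $\sqrt{2(1+\epsilon)\Lambda n}$ in absolute value is at most $2ne^{-\epsilon\Lambda}=o(k)$. By Chebyshev's inequality, w.h.p. all but $o(k)$ relevant sums exceed this level with the correct sign. Hence the angle between $\hat w$ and $\beta$ tends to zero. □

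## 4. The $L_p$-SVM below the Convex Threshold

**4.1. Independent Features.** The next theorem shows that any amount of concavity lowers the threshold, even without correlation between the features.

**Theorem 4.** *For every $p\in(0,1)$ and $c>0$ there are $\alpha_0<\pi$ and $\eta>0$ with the following property. In Model A with $\alpha\in[\alpha_0,\pi]$, w.h.p. every $(w,b)$ with $F(w,b)\le\inf F+\eta$ has*

$$\operatorname{err}(w,b)\le\tfrac12-\eta.$$

The proof is in Appendix B, and its idea is as follows. At $\alpha=\pi$, a relevant feature raises the mean training margin exactly as much as a well chosen irrelevant one. However, the variables $y\beta_jx_j$ are slightly negatively correlated, so a group of relevant features produces less variance. A convex penalty can remove variance at no cost by spreading the weight over many irrelevant features. A concave penalty must pay for this spreading, so it prefers the relevant group. The gain is of second order, and detecting it requires the exact cost of fitting the labels with noise.

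For small $p$, the saving is large and the error is close to zero.

**Theorem 5.** *In Model A, let $\alpha>1/\log2$ and $\epsilon>0$. There are $c,p_0>0$ such that, for each fixed $p<p_0$, w.h.p. every global minimizer of (3) has error at most $\epsilon$.*

The constant $1/\log2\approx1.44$ is the usual counting limit for one-bit measurements; see [16] for support recovery. To see that it cannot be improved, note that a learner has at most $2^n$ possible outputs once the features and its random seed are fixed. Two vectors $\beta$ for which one output has error at most $\epsilon$ agree in all but $O(\epsilon^2k)$ coordinates. Success for most $\beta$ therefore requires $n\log2\ge(1-O(\epsilon^2)-o(1))k\Lambda$.

**4.2. Correlated Relevant Features.** The following upper bound is a classification analogue of the rates over $L_p$ balls in [17]. Its proof uses standard tools, and its purpose is the comparison with Theorem 2.

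**Theorem 6.** *In the setting of Section 2.1, fix $p\in(0,1)$. Suppose that $y(w^{*T}x+b^*)\ge1$ almost surely for some $(w^*,b^*)$ with $\|w^*\|_p^{2p/(2-p)}=o(K)$. If $c$ is bounded away from zero, then the error of every global minimizer of (3) tends to zero in probability.*

Theorems 5 and 6 are proved in Appendix C. In Model B we may take $w_1^*=w_2^*=1/(2\gamma)$. Hence, for fixed $\epsilon>0$ and throughout the range

$$\gamma^{-2p/(2-p)}\log\frac mn\ \ll\ n\ \le\ (2-\epsilon)\,\gamma^{-2}\log\frac mn,\tag{8}$$

the error of the $L_p$-SVM tends to $0$, while that of every symmetric convex SVM tends to $1/2$. For $p=1/2$, the exponent on the left is $2/3$.

## 5. Conclusions

Among many Gaussian noise features, no convex loss with a symmetric convex penalty can use relevant features whose class means lie below the threshold (6). The global minimizer of the $L_p$-SVM can, for every $p<1$, in both of our models. Its advantage therefore cannot be recovered by a better convex model of the form (2).

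The lower bound does not cover penalties built from the observed features, such as reweighted or preconditioned ones. Theorem 4 gives no numerical value for $\alpha_0$. Finally, the results of Section 4 concern global or nearly global minimizers. We do not claim that the method of [1], or any polynomial time method, finds them.

## Appendix

### A. Properties of the Gaussian Features

By (1), uniformly for $t=O(K)$,

$$\log\sum_{j\le t}\binom mj\le t\Lambda+o(n).\tag{A.1}$$

We use two Vapnik–Chervonenkis inequalities [18, 19]. Let a class of sets have growth function $\Pi$, and let $\mu_N$ be the empirical law of $N$ independent points with law $\mu$. If $Nt^2\ge2$, then

$$\Pr\Big(\sup_B|\mu(B)-\mu_N(B)|>t\Big)\le4\Pi(2N)e^{-Nt^2/8},\tag{A.2}$$

$$\Pr\Big(\exists B:\ \mu(B)-\mu_N(B)>t\sqrt{\mu(B)}\Big)\le4\Pi(2N)e^{-Nt^2/4}.\tag{A.3}$$

For halfspaces in $\mathbb R^{d-1}$ and $N\ge d$, we have $\Pi(N)\le(eN/d)^d$.

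The first lemma is a counting version of Gluskin's theorem on Gaussian polytopes [12].

**Lemma A.1.** *Fix $\epsilon\in(0,1)$ and let $\tau=\sqrt{2(1-\epsilon)\Lambda}$. W.h.p., for every unit vector $\lambda$, at least $2n$ columns of $G$ satisfy $G_j^T\lambda\ge\tau$.*

*Proof.* Let $N=m-k$ and $q=\Pr(\xi\ge\tau)$. For large $n$, $Nq\ge ne^{\epsilon\Lambda/2}$. Apply (A.3) to the halfspaces $\{z:\lambda^Tz\ge\tau\}$ with $t=\sqrt q/2$. Except with probability $\exp(O(n\Lambda)-Nq/16)\to0$, each of them contains at least $Nq/2\ge2n$ columns. □

**Lemma A.2.** *Let $H$ be a standard Gaussian matrix with $n$ rows and at most $m$ columns. W.h.p., whenever $|e_j|\le\min\{|w_j|,\delta/\sqrt K\}$ for all $j$,*

$$\|e\|_2^2\le\delta^{2-p}P(w),\qquad\frac{\|He\|_2}{\sqrt n}\le4\sqrt{\delta^{2-p}P(w)}+4\delta^{1-p}P(w).$$

*Proof.* The first bound and $\|e\|_1\le\delta^{1-p}P(w)\sqrt K$ follow from the definition of $P$. An $n\times s$ Gaussian matrix has norm above $\sqrt n+\sqrt s+t$ with probability at most $e^{-t^2/2}$ [20]. By (A.1), w.h.p. every submatrix with at most $\lceil K\rceil$ columns has norm at most $4\sqrt n$. Splitting $e$ into blocks of this size, in decreasing order of magnitude, gives $\|He\|_2\le4\sqrt n(\|e\|_2+\|e\|_1/\sqrt K)$. □

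**Lemma A.3.** *For every $\epsilon>0$ there is $\delta>0$, independent of $p$, such that the following holds w.h.p. For all $(w,b)$ with $P(w_{S^c})\le\delta$, the true and empirical distribution functions $U,\hat U$ of the margin $y(w^Tx+b)$ satisfy*

$$\hat U(t-\epsilon)-\epsilon\le U(t)\le\hat U(t+\epsilon)+\epsilon\quad\text{for all }t.$$

*Proof.* Delete the irrelevant weights of magnitude at most $K^{-1/2}$. By Lemma A.2, this changes the margin by $O(\delta)$ in mean square, under both the true and the empirical law. At most $\delta K$ irrelevant weights remain.

For a fixed support, the events $\{y(w^Tx+b)\le t\}$ are halfspaces in dimension $o(n)$. By (A.1), the class of all these events has $\log\Pi(2n)\le\delta n/2+o(n)$. By (A.2), w.h.p. their true and empirical probabilities differ by at most $3\sqrt\delta$. Chebyshev's inequality for the deleted part completes the proof. □

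### B. Proof of Theorem 4

Fix $p$ and $c$. We first compute the cost of fitting the labels with noise alone. The hierarchical union bound and the greedy construction below follow ideas from random energy models [13, 14]. The potential solves an equation of Parisi type; see [15] for its use with projections of Gaussian data.

Define

$$Q_vf(x)=Ef(x+\sqrt v\,\xi),\qquad T_{\theta,v}f=-\frac1\theta\log Q_v\big(e^{-\theta f}\big).$$

The operator $T_{\theta,v}$ preserves order and commutes with adding constants. It preserves nonnegativity, monotonicity, Lipschitz bounds and, by Prékopa's theorem, convexity. Shifting the Gaussian variable and applying Jensen's inequality gives, for every $d$,

$$T_{\theta,v}f(x)\le Q_vf(x+vd)+\frac{vd^2}{2\theta}.\tag{B.1}$$

A *schedule* is a positive step function $\theta$ on an interval $[0,V]$, where $V=0$ is allowed. Its potential $\phi(v,x)$ is obtained backward from $\phi(V,\cdot)=\ell$ by applying $T$ on each step. Primes denote derivatives in $x$. We have $|\phi'|\le c$ and

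$$\partial_v\phi+\tfrac12\phi''=\tfrac12\theta\,\phi'^2,\qquad\phi(v)=Q_{v_1-v}\phi(v_1)-\frac12\int_v^{v_1}\theta(s)\,Q_{s-v}\big[\phi'(s)^2\big]\,ds.\tag{B.2}$$

With $q=(2-p)/p>1$, put

$$a(\theta)=\max_{d\ge0}\Big(d^{2-p}-\frac{d^2}{2\theta}\Big)=\frac p2\big((2-p)\theta\big)^q,\qquad\Psi(\theta)=\phi(0,0)+\int_0^Va(\theta).\tag{B.3}$$

Let $\Psi_*$ be the infimum of $\Psi$ over nondecreasing schedules.

**Lemma B.1.** *Let $H$ be a standard Gaussian $n\times m$ matrix, independent of uniform random signs $y_i$. Fix $A,\epsilon>0$. W.h.p., all $(w,b)$ with $P(w),\|w\|_2,|b|\le A$ satisfy*

$$P(w)+\frac1n\sum_i\ell\big((Hw)_i+y_ib\big)\ge\Psi_*-\epsilon.$$

*Proof.* Fix a small $\delta>0$. Round $w$ toward zero to multiples of $\delta/\sqrt K$, and $b$ toward zero to a multiple of $\delta$. The penalty does not increase. By Lemma A.2, the loss changes by at most $\epsilon/2$ if $\delta$ is small. So we consider only grid points.

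List the nonzero weights as $\pm\sigma_j/\sqrt K$ with $\sigma_1\ge\dots\ge\sigma_N$, breaking ties by index. Then $P(w)=K^{-1}\sum_j\sigma_j^p$ and $N=O(K)$. Form the nondecreasing schedule whose $j$th step has length $\sigma_j^2/K$ and height

$$\theta_j=\max\{\sigma_j^{-p}/(2-p),\ \delta\}.$$

By (B.3), $\int a(\theta)\le\frac p2P(w)+a(\delta)A^2$.

Let $\phi_j$ be the potential at the end of step $j$. Let $r^j$ be the margin vector produced by $b$ and the first $j$ weights. Put

$$\Delta_j=\sum_i\big[\phi_{j-1}(r_i^{j-1})-\phi_j(r_i^j)\big].$$

For fixed $(w,b)$, the definition of $T$ shows that $\exp(\sum_{j\le t}\theta_j\Delta_j)$ is a martingale in $t$ with mean one.

The variable at time $t$ is specified by $b$, the sequence $(\sigma_j)$, and the vector formed by the first $t$ weights. There are at most $\binom mte^{O(K)}$ choices. Indeed, choose $c_0$ with $\sum_{z\in\mathbb Z\setminus\{0\}}e^{-c_0|z|^p}\le1/2$. Then at most $2e^{c_0B}$ finite sequences of nonzero integers satisfy $\sum|z_j|^p\le B$. By (A.1), Markov's inequality and a union bound, w.h.p.

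$$\sum_{j\le t}(\theta_j\Delta_j-\Lambda)\le o(n)$$

uniformly over all grid points and all $t$.

The numbers $1/\theta_j$ are nonincreasing and at most $1/\delta$. Summation by parts gives

$$\frac1n\sum_j\Delta_j\le\frac1{2K}\sum_j\frac1{\theta_j}+o(1)\le\Big(1-\frac p2\Big)P(w)+o(1).$$

By convexity and $n^{-1}\sum_iy_i\to0$, we also have $n^{-1}\sum_i\phi_0(y_ib)\ge\phi_0(0)-o(1)$. The objective is therefore at least

$$\phi_0(0)+\frac p2P(w)-o(1)\ge\Psi_*-a(\delta)A^2-o(1).$$

Taking $\delta$ small proves the lemma. □

**Lemma B.2.** *Fix any schedule and $\epsilon>0$. Let $r\in\mathbb R^n$ be independent of $G$. W.h.p. there is a vector $u$ with $\|u\|_2^2=V$ and*

$$P(u)+\frac1n\sum_i\ell\big(r_i+(Gu)_i\big)\le\frac1n\sum_i\phi(0,r_i)+\int_0^Va(\theta)+\epsilon.$$

*Proof.* Replacing $\ell$ by $Q_s\ell$ changes the loss and the potential by at most $c\sqrt s$. We may therefore assume that $\phi$ is strictly decreasing in $x$, with bounded $x$-derivatives of every positive order.

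Divide the steps into short substeps, and allot an equal batch of fresh columns of $G$ to each. Consider a substep $[v,v+h]$, with current margins $r_i$. Put $d_i=-\theta\phi'(v,r_i)$ and $\bar d=\|d\|_2/\sqrt n\le c\theta$. Taylor's formula and (B.2) give, uniformly in $r_i$,

$$E\phi(v+h,\,r_i+hd_i+\sqrt h\,\xi)+\frac{hd_i^2}{2\theta}\le\phi(v,r_i)+O(h^{3/2}).\tag{B.4}$$

Let $N=\lceil Kh\bar d^2\rceil$. Choose the first $N$ columns of the batch for which $G_j^Td/\|d\|_2$ lies in $[\sqrt{2\Lambda}-1,\sqrt{2\Lambda}]$. For large $n$ this interval has probability at least $n/m$, and $N=o(n)$, so these columns exist w.h.p. Give each the weight $\sqrt{h/N}$.

The selection does not affect the components orthogonal to $d$. Hence the margins change by $hd+\sqrt h\,z$, where $z\sim N(0,I_n)$, up to an error of norm $o(\sqrt n)$ in probability. By (B.3), the penalty increases by

$$(N/K)^{1-p/2}h^{p/2}=h\bar d^{\,2-p}+o(1)\le\frac{h\bar d^2}{2\theta}+h\,a(\theta)+o(1).$$

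Since $\phi$ is Lipschitz, the average potential concentrates around its conditional mean. By (B.4), the penalty plus the average potential increases by at most $h\,a(\theta)+O(h^{3/2})+o(1)$. Summing over sufficiently short substeps proves the lemma. □

Taking $r=0$ and comparing the two lemmas shows that

$$\Psi(\theta)\ge\Psi_*\quad\text{for every schedule, monotone or not.}\tag{B.5}$$

The next lemma says that relevant features can replace the beginning of a nearly optimal schedule at a strict profit.

**Lemma B.3.** *There are a schedule $\theta$, a number $h\in(0,V)$ and a positive step function $d$ on $[0,h]$, with $\int_0^hd^2\le1/2$, such that*

$$\int_0^hd^{2-p}+E\phi(h,X)+\int_h^Va(\theta)<\Psi_*.\tag{B.6}$$

*Here $X=t|\xi|+\sqrt{h-t^2}\,\xi'$, $t=\sqrt{\pi/2}\,D$ and $D=\int_0^hd$.*

*Proof.* For small $h$, choose a nondecreasing schedule with $\Psi(\theta)\le\Psi_*+h^3$. Below, all constants depend only on $p$ and $c$, and limits are taken as $h\to0$. Put $g=-\phi'(0,0)$ and $\kappa=\phi''(0,0)$.

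*Step 1: bounds on the schedule.* Since $q>1$, some $\theta_0>0$ has $a(\theta_0)<c^2\theta_0/2$. Apply (B.1), with shift rate $c\theta_0$, to one short step of height $\theta_0$. This shows that $\Psi_*<c$. Thus $\Psi(\theta)\le c-c_1$ for some $c_1>0$. In particular $\int a(\theta)\le c$, and Hölder's inequality gives $\int\theta=O(V^{1-1/q})$.

Applying (B.2) to the smaller terminal function $s\ell$, with $0<s\le1$, gives

$$\phi(0,0)\ge s\,Q_V\ell(0)-\frac{s^2c^2}2\int_0^V\theta.\tag{B.7}$$

Here $Q_V\ell(0)\ge c\max\{1,\sqrt{V/2\pi}\}$. Taking $s=1$ bounds $\int\theta$, and hence $V$, away from zero. Taking $s=5/\sqrt V$ when $V\ge25$ bounds $V$ from above. Taking $s$ to be a small constant then bounds $\phi(0,0)$ away from zero.

Moreover, $\phi(0,x)\le Q_V\ell(x)$, which tends to zero as $x\to\infty$, uniformly for bounded $V$. By convexity, $g\ge g_0$ for some constant $g_0>0$.

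*Step 2: regularity.* Since $\theta$ is nondecreasing, it is $O(1)$ on $[0,V/2]$, and $\int_{V/2}^V\theta$ is bounded away from zero.

For one step, $(T_{\theta,v}f)''=(v-\nu)/(\theta v^2)$, where $\nu$ is the variance of the density proportional to $e^{-\theta f(z)-(z-x)^2/2v}$. If $f''\le B$, the Cramér–Rao inequality gives $\nu\ge(1/v+\theta B)^{-1}$. Hence $(T_{\theta,v}f)''\le(1/B+\theta v)^{-1}$, and this also holds with $B=\infty$. Iterating,

$$0\le\phi''(v,x)\le\Big(\int_v^V\theta\Big)^{-1}=O(1)\qquad(v\le V/2).$$

Thus $\phi'(v)^2$ is uniformly Lipschitz for $v\le V/2$.

For Lipschitz $\psi$, the second and third derivatives of $Q_s\psi$ are $O(s^{-1/2})$ and $O(s^{-1})$. So $(Q_s\psi)''$ has $\frac12$-Hölder seminorm $O(s^{-3/4})$, which is integrable in $s$. By (B.2) with $v_1=V/2$, the function $\phi''(v,\cdot)$ is uniformly $\frac12$-Hölder for $v\le V/4$.

For $v\le h$, (B.2) also gives $\|\phi(v)-\phi(0)\|_\infty=O(h)$. Central differences with spacing $h^{2/5}$ now yield

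$$\begin{aligned}\phi'(v,x)&=-g+\kappa x+O(h^{3/5}+|x|^{3/2}),\\ \phi''(v,x)&=\kappa+O(h^{1/5}+|x|^{1/2}).\end{aligned}\tag{B.8}$$

*Step 3: first order conditions.* Choose $\theta_1>0$ with $a(\theta_1)<\theta_1g_0^2/2$. Insert a step of height $\theta_1$ and length $h$ before the schedule. By (B.1), (B.5) and (B.8),

$$0\le\frac\kappa2-\frac{\theta_1g^2}2+a(\theta_1)+o(1).$$

So $\kappa$ is bounded away from zero.

Next, delete the interval $[0,h]$ from the original schedule. Near optimality gives $\phi(h,0)-\phi(0,0)\ge\int_0^ha(\theta)-h^3$. With $\Theta=\int_0^h\theta$, (B.2) and (B.8) turn this into

$$g^2\Theta-\kappa h\ge2\int_0^ha(\theta)-o(h).$$

Since $g\le c$, it follows that $\Theta\ge c_2h$ for some $c_2>0$. Jensen's inequality for $a$ then gives, for some $c_3>0$,

$$g^2\Theta-\kappa h\ge c_3h.\tag{B.9}$$

*Step 4: the second order gain.* Take $d=g\theta$ on $[0,h]$. Then $D=g\Theta=O(h)$ and $\int_0^hd^2=O(h)$. By (B.3),

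$$\int_0^hd^{2-p}\le\frac{g^2\Theta}2+\int_0^ha(\theta).\tag{B.10}$$

Let $Y_v=\int_0^vd+B_v$, where $B$ is a standard Brownian motion. Itô's formula, (B.2) and (B.8) give

$$\begin{aligned}E\phi(h,Y_h)+\frac{g^2\Theta}2-\phi(0,0)&=\frac12\int_0^h\theta\,E\big(\phi'(v,Y_v)+g\big)^2dv\\&\le\frac{\kappa^2\Theta h}2+o(h^2).\end{aligned}\tag{B.11}$$

In law, $Y_h$ and $X$ are obtained from $D+\sqrt{h-t^2}\,\xi'$ by adding $t\xi$ and $t|\xi|-D$, respectively. These increments are centered, with variances $t^2$ and $t^2-D^2$. Since $t=O(h)$, Taylor's formula and (B.8) give

$$E\phi(h,X)=E\phi(h,Y_h)-\frac{\kappa D^2}2+o(h^2).\tag{B.12}$$

By (B.10)–(B.12), the left side of (B.6) is at most

$$\Psi_*+h^3-\frac{\kappa\Theta}2\,(g^2\Theta-\kappa h)+o(h^2).$$

By Step 3, the subtracted term is at least a positive constant times $h^2$. This proves (B.6) for small $h$. □

*Proof of Theorem 4.* We first construct a point with value below $\Psi_*$. Take $\theta,h,d$ from Lemma B.3. For each step of $d$, with length $h_l$ and height $d_l$, give $\lfloor Kh_ld_l^2\rfloor$ new relevant features the weight $\operatorname{sign}(\beta_j)/(d_l\sqrt K)$. There are enough features, because $k/K\to2/\alpha>1/2$. The resulting vector $w^0$ satisfies

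$$P(w^0)\to\int_0^hd^{2-p},\qquad\|w^0\|_2^2\to h,\qquad\beta^Tw^0\to\sqrt{\alpha/2}\,D.$$

In Model A, the variable $yw^Tx$ is independent of $y$ and has the law of

$$(\beta^Tw)|\xi|+\sqrt{\|w\|_2^2-(\beta^Tw)^2}\;\xi'.\tag{B.13}$$

For $w^0$ and $\alpha=\pi$, its limit is $X$. Apply Lemma B.2 to $r=Zw^0$ and the part of the schedule on $[h,V]$. By the law of large numbers and continuity in $\alpha$, there are $\alpha_0<\pi$ and $\eta_0>0$ such that w.h.p. $\inf F\le\Psi_*-3\eta_0$ for each $\alpha\in[\alpha_0,\pi]$.

Now let $F(w,b)\le\Psi_*-2\eta_0$, so that $F(w,b)\le c$. We claim that $s=\|w\|_2+|b|$ is bounded by a constant. We have $P(w/s)\le cs^{-p}$. Hölder's inequality gives

$$\frac{|\beta^Tw|}{s}\le\frac{\|w/s\|_1}{\sqrt k}\le(cs^{-p})^{1/(2-p)}\sqrt{K/k}.$$

Note that $\frac12\Pr(\xi\le-1)>0.079$. By (B.13), if $s$ is large, the true margin of $(w,b)/s$ is at most $-3/4$ with probability at least $0.07$. By Lemma A.3, at least $6\%$ of its training margins are then at most $-1/2$. This gives $F(w,b)\ge0.03\,cs$, which is impossible for large $s$. So $P(w),\|w\|_2,|b|\le A$ for a constant $A$.

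Let $s_i$ be new independent uniform signs, and put $\zeta_i=(1-s_i)|\beta^Tx_i|\ge0$. The matrix $H=Z-\zeta\beta^T$ is standard Gaussian and independent of the labels. W.h.p. $n^{-1}\sum_i\zeta_i\le1$. Since $\ell$ is nonincreasing and $c$-Lipschitz, Lemma B.1 gives

$$F(w,b)\ge\Psi_*-\eta_0-c\,(\beta^Tw)_+.$$

Hence $\beta^Tw\ge\eta_0/c$.

By (B.13), the test margin is $(\beta^Tw)|\xi|$ plus an independent symmetric variable of magnitude at most $A+A|\xi'|$. Therefore

$$\operatorname{err}(w,b)\le\frac12-\frac12\Pr\Big(A+A|\xi'|<\frac{\eta_0}c|\xi|\Big).$$

The subtracted term is a positive constant. Let $\eta$ be the smaller of this constant and $\eta_0$. □

### C. Proofs of Theorems 5 and 6

**C.1. Proof of Theorem 5.** Constants in this proof depend only on $\alpha$. Fix a small $\delta>0$, put $c=1/\delta$, and let $p$ be small in terms of $\delta$.

At the point $(\delta^{-2}\beta,0)$, the penalty tends to $\delta^{-2p}(2/\alpha)^{1-p/2}$, and the loss tends to $cE(1-\delta^{-2}|\xi|)_+\le\delta/2$. So w.h.p. every minimizer satisfies

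$$F(w,b)\le2/\alpha+\delta.\tag{C.1}$$

In particular, only $O(\delta n)$ training margins are at most $1/2$.

Let $w'$ keep the weights larger than $\delta/\sqrt K$ in magnitude. Their number is at most $\delta^{-p}KP(w)\le k+3\delta K$. By Lemma A.2 applied to the feature matrix, $\|Z(w-w')\|_2=O(\delta\sqrt n)$. Hence $(w',b)$ makes $O(\delta n)$ training errors. Let $I$ be the set of relevant features used by $w'$, and write $|I|=(1-s)k$. Then $w'$ uses at most $sk+3\delta K$ irrelevant features.

We show that $s$ is small. By independence, the conditional mutual information of $y$ and $x_j$ given $x_I$ equals the mutual information of $x_j$ and $(y,x_I)$, which increases with $I$. By symmetry, the mutual information of $y$ and $x_I$ is thus a convex function of $|I|$. It rises from $0$ to $\log2$. Consequently, the variable $W=-\log\Pr(y\mid x_I)$ satisfies

$$EW\ge s\log2.$$

Also $W\ge0$ and $EW^2\le2$. The lower tail bound for nonnegative variables gives $\sum_iW_i\ge n(s\log2-\delta)$, except with probability $e^{-n\delta^2/4}$. W.h.p. this holds for all $2^k=e^{o(n)}$ sets $I$.

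Fix $I$ and condition on the observed features in $I\cup S^c$. Count the label vectors that can be fitted with $O(\delta n)$ errors, using $I$ and at most $sk+3\delta K$ irrelevant features. By (A.1) and the growth bound for halfspaces, their number is at most

$$\exp\big(n[s/\alpha+O(\delta\log(1/\delta))]\big).$$

Each label vector satisfying the preceding tail bound has conditional probability at most $e^{-n(s\log2-\delta)}$. A union bound over $I$ shows that w.h.p.

$$s\,(\log2-1/\alpha)\le O(\delta\log(1/\delta)).$$

Since $P(w_S)\ge\delta^p(1-s)k/K$, inequality (C.1) now gives $P(w_{S^c})=O(\delta\log(1/\delta))$. Only $O(\delta n)$ training margins are at most $1/2$, so Lemma A.3 gives $\operatorname{err}(w,b)\le\epsilon$ when $\delta$ is small. □

**C.2. Proof of Theorem 6.** The assumption says that $F(w^*,b^*)=P(w^*)\to0$. Every minimizer therefore has $P(w)\to0$. Since $c$ is bounded away from zero, the fraction of its training margins that are at most $1/2$ also tends to zero. By Lemma A.3, the true probability of a nonpositive margin tends to zero. □
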